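# How Far Can a Pessimist Look Ahead? A Sharp Depth Threshold for Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead pessimism, introduced by Wang, Ye, Murphy and Chen [2024], lets an offline reinforcement learning (RL) agent cross a poorly modelled region by assuming the worst exit that its model allows. The accompanying guarantee needs an oracle for the model error, an equilibrium policy, and a model whose lookahead sets contain the true ones. We prove a guarantee that needs none of these. Our method reads short logged segments, and knows only a class containing the action distributions of the logging policy. Its bound uses the true lookahead sets and does not depend on the number of states. For symmetric classes, which include uniform exploration, we match its lookahead term with a lower bound at every payoff distribution. For every class, we determine how deep one can look. With $n$ segments per entry point, the containment hypothesis can be dropped up to depth $(1-o(1))\ln n/D$, and no algorithm can drop it beyond $(1+o(1))\ln n/D$. Here $D$ is the reverse Kullback–Leibler radius of the class.

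## 1 Introduction

An offline RL agent must choose a policy without trying it. The usual protection is *pessimism*, which assigns low values to anything the data do not support. The pessimistic MDP of Kidambi et al. [2020] ends an episode at the first uncertain transition. The sharp tabular guarantees of Yin and Wang [2021] and Li et al. [2024] likewise give up the remaining return once the comparator leaves the data.

The Lookahead Pessimistic MDP (LP-MDP) of Wang et al. [2024] avoids this loss when the uncertain region can be crossed in at most $K$ steps. However, its guarantee assumes that the learned model lists every possible exit, in the very region where the model is inaccurate.

Consider two corridors of length $K$, so wide that no state is seen twice. Every logged run through either corridor reaches the goal. The first is safe under all actions. The second has a trap, which the logging policy avoided by reacting to features that the learner cannot read. The two corridors have the same observed exits. If the logger explores and the corridors are short, this cannot happen, because some logged run would have hit the trap. We find the length at which this protection ends, and give a method that exploits it up to that length.

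**Main Contributions:**

- We bound the suboptimality of a lookahead policy without an error oracle, support containment or an equilibrium (Theorem 1). When a model satisfying the hypotheses of Wang et al. is also supplied, the method retains their guarantee (Corollary 2).
- We replace the worst-case spread over a lookahead set by a price that depends on the whole payoff distribution. For symmetric logging classes, every learner must pay essentially this price (Theorem 2).
- We locate the critical depth at $\ln n/D$, with a transition window of width $O(\sqrt{\ln n})$ (Theorem 3).

## 2 Backgrounds and Preliminaries

**Notations.** The MDP has a finite state space $\mathcal S$, $A\ge2$ actions, an unknown kernel $p$, a known reward $r\in[-R,R]$ and a discount $\gamma$. Put $H=1/(1-\gamma)$ and $\bar r=(r+R)/(2R)$. We use the normalized value
$$v^\pi=(1-\gamma)\,\mathbb E^\pi\sum_t\gamma^t\bar r_t\in[0,1].$$
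The usual value is $V^\pi=2RHv^\pi-RH$. For $v:\mathcal S\to[0,1]$, the *$k$-step payoff* of a path is
$$Y_k[v]=(1-\gamma)\sum_{i<k}\gamma^i\bar r(s_i,a_i)+\gamma^kv(s_k)\in[0,1].$$

**Offline data.** We observe $N$ segments $(s_0,a_0,\dots,s_K)$. Their starting pairs are arbitrary and are treated as fixed. The segments are independent, and all actions after the first come from an unknown stationary policy $\mu$. For a pair $z$, let $n(z)$ be the number of segments starting at $z$. Let $Q_z$ be their law and $\widehat Q_z$ their empirical law.

The learner can neither evaluate nor run $\mu$. It knows a compact set $\mathcal B$ of strictly positive action distributions such that $\mu(\cdot|s)\in\mathcal B$ for all $s$. No such knowledge is needed when $K=1$. We call $\mathcal B$ *symmetric* if it is the convex hull of all permutations of one vector $b^0$.

**Revisiting LP-MDPs.** An LP-MDP follows a model $\widehat p$ at *certain* pairs, where the total variation error is below $\xi$. At an uncertain pair, it finds the first $k\le K$ for which the model's $k$-step lookahead set under the policy $\widetilde\pi$ is certain, and jumps to the worst state of that set. If there is no such $k$, it terminates. Theorem 1 of Wang et al. [2024], as restated in their Appendix A.4, rests on three hypotheses:

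- **(H1)** The certain pairs are known.
- **(H2)** Each lookahead set used contains the true lookahead set under $\widetilde\pi$.
- **(H3)** $\widetilde\pi$ is optimal in its own LP-MDP.

Its bound has three terms: (a) the model error $4\gamma\xi RH^2$; (b) a charge $2RH$ on termination; and (c) a charge $\sum_{i=1}^{k-1}2\gamma^iR+\gamma^k\Delta$ on a jump. Here $\Delta$ is a spread of values over a lookahead set.

Their Equation 14 defines $\Delta$ through the true lookahead sets, but it has to be read with those of the model. To see this, let two actions lead deterministically to absorbing states with rewards $R$ and $-R$, while $\widehat p$ predicts a fair coin for both. The bad action is an equilibrium and loses $2\gamma RH$. Yet the true sets are singletons, and $\xi$ can be arbitrarily small.

## 3 The Calibrated Lookahead MDP

While crossing an uncertain region, our agent draws its actions from one fixed distribution. We choose it to be as close as possible to every logger in the class.

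**Definition 1 (Radius).** Let
$$D=\min_\sigma\max_{b\in\mathcal B}\mathrm{KL}(\sigma\|b),$$
and let $\sigma$ denote the unique minimizer. It has full support by Lemma 4. Let $\omega$ be the difference between the largest and smallest values of $\ln(\sigma(a)/b(a))$ over all $a$ and $b\in\mathcal B$.

The next function bounds the probability of an event under $\sigma$ in terms of its probability under the logger.

**Definition 2 (Transfer Function).** Let $\psi_0(\tau)=(1-\tau)_+$, and put
$$\psi_j(\tau)=\max_{b\in\mathcal B}\sum_a\sigma(a)\,\psi_{j-1}\Big(\tau\frac{b(a)}{\sigma(a)}\Big),\qquad g_k(u)=\inf_{\tau\ge0}\{\tau u+\psi_{k-1}(\tau)\}.$$

The function $g_k$ is nondecreasing. On $[0,1]$ we have $g_1(u)=u$, and $u\le g_k(u)\le1$ by Jensen's inequality and the choice $\tau=0$.

**Definition 3 (Distorted Mean).** For a nondecreasing $G:[0,1]\to[0,1]$ with $G(1)=1$, let
$$\mathcal C_{G,Q}(Y)=\int_0^1\big[1-G(Q(Y\le t))\big]\,dt.$$
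To account for sampling error, let
$$h(x,y)^2=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2,\qquad u_\beta(x)=\max\{y\in[0,1]:h(x,y)^2\le\beta\}.$$

The metric $h$ is a chord length on a quarter circle, so $u_\beta$ is nondecreasing. The three cases of an LP-MDP correspond to three distortions. The identity gives the mean, $G(u)=\mathbf 1\{u>0\}$ gives the worst exit, and $G\equiv1$ gives termination. We calibrate the distortion to the depth and the sample size.

**Definition 4 (Calibrated Lookahead MDP).** Fix $\delta\in(0,1)$ and put $\iota=\ln(6KHN^2/\delta)$. Define
$$(Tv)(s)=\max_{\substack{z=(s,a):\ n(z)>0\\ 1\le k\le K}}\ \mathcal C_{g_k\circ u_{\iota/n(z)},\,\widehat Q_z}\big(Y_k[v]\big),\tag{1}$$
where an empty maximum is $0$. By Lemma 3, $T$ is a monotone $\gamma$-contraction. Let $\widehat v$ be its fixed point.

At a decision time, the policy $\widehat\pi$ selects a maximizing $(a,k)$ for $\widehat v$. It plays $a$, then plays $k-1$ independent draws from $\sigma$, and then decides again. At a state without data, it plays one draw from $\sigma$ and decides again.

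The operator $T$ does not depend on a policy, so no equilibrium is needed. For fixed $\iota$, allowing more depths can only increase $\widehat v$.

### 3.1 Theoretical Analysis

Fix a deterministic stationary comparator $\pi$, for example an optimal policy. Write $n(x)$ and $Q_x$ for the quantities of the pair $(x,\pi(x))$. Let $\mathcal L^k(x)$ be the set of states reachable from this pair in exactly $k$ steps under the *true* kernel, with arbitrary later actions.

A partition $\mathcal S=\mathcal S_0\cup\mathcal U_1\cup\dots\cup\mathcal U_K\cup\mathcal U_\bot$ is *admissible* if $n(x)>0$ outside $\mathcal U_\bot$. It specifies where the comparator steps, looks ahead, or gives up. The partition appears only in the analysis.

**Definition 5 (Occupancy and Price).** For $f\ge0$, let $\mathsf{Occ}[f]$ be the unique solution $B$ of
$$B(x)=f(x)+\begin{cases}\gamma\,\mathbb E_{x'\sim p(\cdot|x,\pi(x))}B(x'),&x\in\mathcal S_0,\\ \gamma^k\max_{x'\in\mathcal L^k(x)}B(x'),&x\in\mathcal U_k,\\ 0,&x\in\mathcal U_\bot.\end{cases}$$
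The *price* of looking $k$ steps ahead from $x$ is
$$\Gamma_k(x)=\Big(v^\pi(x)-\mathcal C_{g_k\circ u_{4\iota/n(x)},\,Q_x}\big(Y_k[v^\pi]\big)\Big)_+.$$

Thus $\mathsf{Occ}$ sums discounted charges along the comparator's run, continuing from the worst true exit after each jump. In Wang et al., the charges after a jump are contained in $\Delta$.

**Theorem 1 (Performance Guarantee).** *With probability at least $1-\delta$, simultaneously for every comparator $\pi$, admissible partition and state $s$,*
$$v^\pi(s)-v^{\widehat\pi}(s)\le\underbrace{4\iota\sqrt{\mathsf{Occ}\Big[\frac{\mathbf 1_{\mathcal S_0}}{n}\Big](s)}+\frac2N}_{\text{(a) sampling}}+\underbrace{\mathsf{Occ}[\mathbf 1_{\mathcal U_\bot}](s)}_{\text{(b) giving up}}+\underbrace{\mathsf{Occ}\Big[\sum_{k=1}^K\mathbf 1_{\mathcal U_k}\Gamma_k\Big](s)}_{\text{(c) looking ahead}}.$$

If $n(x)\ge\iota^2/\xi^2$ on $\mathcal S_0$, the leading part of (a) is at most $8\xi RH^{3/2}$ in the usual units. For LP-MDP at model accuracy $\xi$, the corresponding term is $4\gamma\xi RH^2$. This gain is familiar from variance-aware one-step methods [Li et al., 2024]. The new content is (c), which we now put in the form used by Wang et al.

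**Corollary 1.** *Let $\Delta_k(x)=\max_{y,y'\in\mathcal L^k(x)}\{V^\pi(y)-V^\pi(y')\}$. Then*
$$2RH\,\Gamma_k(x)\le\sum_{i=1}^{k-1}2\gamma^iR+\gamma^k\Delta_k(x)+2RH\,g_k\big(4\iota/n(x)\big).\tag{2}$$

The first two terms are the LP-MDP charge, now valid with the true lookahead sets. The last term, which we call the *leak*, is the cost of dropping (H2). A trusted model can still be used when one is available.

**Corollary 2.** *Suppose that $\widehat p$ and $\widetilde\pi$ are independent of the segments and satisfy (H1) and (H2). For each pair, add one of the following backups to the maximum in (1):*

- *$(1-\gamma)\bar r+\gamma\widehat pv-\gamma\xi$, if the pair is certain;*
- *$(1-\gamma)\bar r+\gamma^k\min_{\widehat{\mathcal L}}v$, if the LP-MDP jumps $k$ steps to the set $\widehat{\mathcal L}$, in which case the agent follows $\widetilde\pi$ during the jump;*
- *$(1-\gamma)\bar r$, otherwise.*

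*Then Theorem 1 still holds. On the same event, $V^{\widehat\pi}\ge\widetilde V-2\gamma\xi RH^2-2RH/N$, where $\widetilde V$ is the value of $\widetilde\pi$ in its LP-MDP.*

Up to the last term, this is Equation 43 of Wang et al., through which their guarantee is proved.

Our lower bounds apply to all learners, including those that output randomized, history-dependent policies.

**Theorem 2 (The Price Is Necessary).** *Let $\mathcal B$ be symmetric, $K\ge2$, $n\ge1$, $\varepsilon\in(0,1/2)$ and $\eta=\varepsilon/(nA)$. Let $F$ be the distribution function of any finitely supported law on $[0,1]$. There is a family of problems, each with a start state $s_0$, a comparator and a partition, in which every pair with data has $n$ segments and*
$$\text{(a)}\le4\iota\sqrt{H/n}+2/N,\qquad\text{(b)}=0,\qquad\text{(c)}=\gamma^K\int_0^1\big[g_K(u_{4\iota/n}(F(t)))-F(t)\big]dt.$$
*Over this family, every learner has*
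$$\sup\ \mathbb E\big[v^\pi(s_0)-v^{\rm learner}(s_0)\big]\ge\Big(1-\frac1A-\varepsilon\Big)\gamma^K\int_0^1\big[g_K(\max\{F(t),\eta\})-F(t)\big]dt.$$

The two expressions differ only in the leading factor and in the sampling correction applied to $F$. The next theorem covers every class $\mathcal B$.

**Theorem 3 (Depth Threshold).** *Let $D>0$ and $j=K-1\ge1$.*

1. *If $x=\ln(1/u)-jD>0$, then $g_K(u)\le e^{-x/2}+e^{-x^2/(2j\omega^2)}$.*
2. *Let $\varepsilon\in(0,1/2)$ and $x=jD-\ln(nA/\varepsilon)>0$. There is a family of problems with data and terms (a) and (b) as in Theorem 2, in which $\pi$ is optimal, the only jump is at $s_0$, and $\Delta_K(s_0)=0$. Over this family, every learner has*
$$\sup\ \mathbb E\big[v^\pi(s_0)-v^{\rm learner}(s_0)\big]\ge\Big(1-\frac1A-\varepsilon\Big)\gamma^K\Big(1-e^{-2x^2/(j\omega^2)}\Big).$$

To read off the threshold, fix $\mathcal B$ and let $n\to\infty$ with $\iota$ polylogarithmic in $n$. Write
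$$KD=\ln n+\lambda\sqrt{\ln n}.$$
If $\lambda\to-\infty$, part 1 shows that the leak in (2) is $o(RH)$. If $\lambda\to+\infty$, part 2 with $\varepsilon=1/\ln n$ forces a loss of $(1-1/A-o(1))\,2\gamma^KRH$.

For polylogarithmic $K$ and $H=K^2$, that loss is of order $RH$, while every term of the bound except the leak is $o(RH)$. Hence the LP-MDP bound is attainable without (H2) below depth $\ln n/D$, and unattainable above it.

### 3.2 Practical Implementation

**Transfer functions.** For a symmetric class, $\psi_j$ is an expectation over a sum of independent, identically distributed variables (Lemma 4). For $k\ge2$, one may also replace $g_k$ throughout Theorem 1 by any nondecreasing upper bound capped at $1$. The explicit bound in Theorem 3 already attains the threshold.

**Policy learning.** An empirical distorted mean is a weighted sum of sorted payoffs. Once the weights are tabulated, one application of $T$ costs $O(NK\log N)$ operations. In contrast, the particle tree of Wang et al. grows exponentially with the depth. Acting greedily after $t$ applications of $T$ adds at most $2H\gamma^t$ to the bound in Theorem 1.

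## 4 Example: Uniform Exploration

Suppose that the logger is an arbitrary policy mixed with uniform exploration at rate $\rho$. Then $\mathcal B=\{b:b(a)\ge\rho/A\text{ for all }a\}$ is symmetric, $\sigma$ is uniform, and
$$D=\frac{A-1}{A}\ln\frac1\rho-\frac1A\ln\big(A-(A-1)\rho\big).$$
For $A=2$ and $\rho=1/2$, the critical depth is asymptotically about $6.95\ln n$. Bounding each likelihood ratio by its maximum certifies only $1.44\ln n$, or $0.72\ln n$ for a deterministic continuation.

Some knowledge of the logger is necessary already at $K=2$. Let $\rho\le\eta$. Under a $\rho$-greedy logger, a non-greedy action has probability at most $\eta$, whereas under $\sigma$ it has probability $1-1/A$. Hence $g_2(\eta)\ge1-1/A$ by Lemma 1. Theorem 2, applied to the point mass at $1$, then gives a loss that does not decrease with $n$.

## 5 Related Works

**Model-Based Offline RL.** Jumping over an uncertain region, and the three-term form of the bound, are due to Wang et al. [2024], who extend Kidambi et al. [2020]. Lobel and Parr [2024] sharpen the simulation lemma behind their first term. Li et al. [2024] obtain the minimax rate under single-policy coverage, and Yin and Wang [2021] give a bound without coverage assumptions. Both are uninformative on wide corridors, even below the critical depth, because the comparator passes through unseen states.

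**Lookahead in RL.** Laroche et al. [2019] and Sharma et al. [2025] cross poorly covered regions by handing control to the logging policy, which our agent cannot do. Tkachuk et al. [2024] skip states along trajectories under linear realizability. Kearns et al. [1999] reuse random trajectories at a cost exponential in the depth. Kallus and Zhou [2020] bound policy values when logging probabilities are known only up to a sensitivity model. We are not aware of an earlier sharp depth threshold for this problem.

**Tools.** The function $g_k$ is a hypothesis-testing trade-off curve, of the kind used in differential privacy [Dong et al., 2022] and robust prediction [Cauchois et al., 2024]. The sample scale $e^{\mathrm{KL}}$ is that of the Chernoff–Stein lemma and of importance sampling with known weights [Chatterjee and Diaconis, 2018]. The radius $D$ is a multivariate Chernoff information; see Mishra et al. [2024]. We also use the confidence band of Berk and Jones [1979] and the leave-one-out device of Agarwal et al. [2020]. Hiding latent states behind random labels is a standard lower-bound technique, used for example by Jia et al. [2024].

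## 6 Conclusion

Lookahead pessimism can be certified from logged segments without trusting a model's support. The certifiable depth is logarithmic in the sample size, and its leading constant is the reciprocal of the radius of the logging class. A natural next question is how much structure across states is needed to look further.

## A Appendix

### A.1 Limitations

We assume independent segments and, for $K\ge2$, a correct class $\mathcal B$. These assumptions neither imply nor follow from (H1)–(H3); Corollary 2 combines the two settings. Theorem 2 matches the price of a single jump, and only for symmetric classes. For other classes we determine the threshold but not the exact price. The paper contains no experiments.

### A.2 Auxiliary Lemmas

Let $P_z$ be the law of a path that starts at $z$ and then draws its actions from $\sigma$.

**Lemma 1.** *Every event $E$ determined by $(s_0,a_0,\dots,s_k)$ satisfies $P_z(E)\le g_k(Q_z(E))$.*

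*Proof.* Put $\Lambda=\sum_{i=1}^{k-1}\ln(\sigma(a_i)/\mu(a_i|s_i))$. The transition probabilities cancel, so $dQ_z/dP_z=e^{-\Lambda}$ on these paths. For $\tau\ge0$,
$$P_z(E)-\tau Q_z(E)\le\mathbb E_{P_z}(1-\tau e^{-\Lambda})_+\le\psi_{k-1}(\tau).$$
The last step integrates out $a_{k-1},\dots,a_1$ in turn, using $\mu(\cdot|s_i)\in\mathcal B$. Now minimize over $\tau$. ∎

**Lemma 2.** *Let $\widehat F$ be the empirical distribution function of $n$ independent draws from $F$. With probability at least $1-2ne^{-\iota}$,*
$$F(t)\le u_{\iota/n}(\widehat F(t))\le u_{4\iota/n}(F(t))\quad\text{for all }t.$$

*Proof.* By the quantile transform, we may assume that the draws are uniform. Let $\mathrm{kl}$ denote binary relative entropy. For $0\le i<n$, let $q_i>i/n$ solve $n\,\mathrm{kl}(i/n,q_i)=\iota$. If $\widehat F(t)=i/n$ for some $t>q_i$, then $\widehat F(q_i)\le i/n$. This has probability at most $e^{-\iota}$ by Chernoff's bound. Deviations in the other direction are symmetric.

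Outside these $2n$ events, $h(\widehat F,F)^2\le\mathrm{kl}(\widehat F,F)\le\iota/n$ everywhere. This gives the first inequality. The triangle inequality for $h$ gives the second. ∎

**Lemma 3.** *Let $Y,Y'$ take finitely many values in $[0,1]$. Let $0<\alpha\le1/2$ and $\varphi(y)=y-\alpha y^2$.*

1. *If $Y'\ge Y-c$ almost surely, with $c\ge0$, then $\mathcal C_{G,Q}(Y')\ge\mathcal C_{G,Q}(Y)-c$.*
2. *$\varphi(\mathcal C_{G,Q}(Y))\ge\mathcal C_{G,Q}(\varphi(Y))$.*
3. *For $1\le n\le N$, $\ \mathcal C_{u_{4\iota/n},Q}(Y)\ge\mathbb EY-\alpha\operatorname{Var}Y-4\iota^2/(\alpha n)$.*

*Proof.* Part 1 follows by integrating, since $Q(Y'\le t)\le Q(Y\le t+c)$.

For part 2, put $F(t)=Q(Y\le t)$, and let $X\in[0,1]$ have distribution function $G\circ F$ on $[0,1]$. Then $\mathcal C_{G,Q}(Y)=\mathbb EX$. Since $\varphi$ is strictly increasing on $[0,1]$ and $\varphi(0)=0$, we also have $\mathcal C_{G,Q}(\varphi(Y))=\mathbb E\varphi(X)$. Apply Jensen's inequality.

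For part 3, put $\beta=\iota/n$, $q(t)=\min\{F(t),1-F(t)\}$ and $d(t)=|t-\mathbb EY|$. Each square in the definition of $u_{4\beta}$ is at most $4\beta$, so
$$u_{4\beta}(F)-F\le4\sqrt{q\beta}+4\beta.$$
On $\{d\le\sqrt\beta\}$, the integral of $4\sqrt{q\beta}$ is at most $6\beta$, because $q\le1/2$. Elsewhere, use
$$4\sqrt{q\beta}\le2\alpha\,d\,q+\frac{2\beta}{\alpha d}.$$
The tail formula for the variance gives $\int_0^12d(t)q(t)\,dt\le\operatorname{Var}Y$. The last summand integrates to at most $(2\beta/\alpha)\ln_+(1/\beta)\le\beta\iota/\alpha$. Therefore
$$\mathbb EY-\mathcal C_{u_{4\beta},Q}(Y)\le\alpha\operatorname{Var}Y+10\beta+\beta\iota/\alpha.$$
Finally, $10\beta\le3\beta\iota/\alpha$, since $\alpha\le1/2$ and $\iota\ge\ln6$. ∎

**Lemma 4.** *There is a finitely supported law $w$ on $\mathcal B$ such that*
$$\mathbb E_{b\sim w}\ln\frac{\sigma(a)}{b(a)}=D\quad\text{for every action }a.\tag{3}$$
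*If $\mathcal B$ is symmetric, then $\sigma$ is uniform, and $w$ can be the law of a uniformly random permutation of $b^0$. In that case $\psi_j(\tau)=\mathbb E(1-\tau e^{-\Lambda})_+$, where $\Lambda$ is a sum of $j$ independent copies of $-\ln(Ab^0(a))$ with $a$ uniform.*

*Proof.* The function $\sum_a\sigma(a)(\ln\sigma(a)-\ell(a))$ is strictly convex in $\sigma$ and affine in $\ell$. Let $\ell$ range over the compact convex hull of $\{\ln b:b\in\mathcal B\}$. The minimax theorem gives a saddle point $(\sigma,\ell^*)$ of value $D$, where $\ell^*=\mathbb E_w\ln b$ is a finite mixture. The minimizer against $\ell^*$ is proportional to $e^{\ell^*}$. Hence $\ln\sigma-\ell^*$ is constant, and the constant is $D$.

In the symmetric case, uniqueness makes $\sigma$ uniform. Each $\psi_j$ is convex, by induction. The objectives maximized in Definitions 1 and 2 are therefore convex and permutation invariant in $b$. They are maximized at $b^0$, which proves the remaining claims. ∎

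### A.3 Proof of Theorems

**Proof of Theorem 1.**

*Step 1: the backups are valid at $\widehat v$.* Put $m=\lceil HN\rceil$. For a state $s$ and $c\in\{0,1/m,\dots,1\}$, modify $T$ so that its output at $s$ is $c$. Let $v^{s,c}$ be the resulting fixed point. It is independent of the segments that start at $s$. Contraction gives
$$\|v^{s,c}-\widehat v\|_\infty\le\max\{|c-\widehat v(s)|,\ \gamma\|v^{s,c}-\widehat v\|_\infty\}.$$
Hence some $v^{s,c}$ lies within $1/(2m)$ of $\widehat v$.

Conditionally on the other segments, apply Lemma 2 to $Y_k[v^{s,c}]$, for every $z=(s,a)$ with data, every $k$ and every $c$. The total failure probability is at most $2NK(m+1)e^{-\iota}\le\delta$. Work outside this failure event from now on. By Lemma 1, $Y=Y_k[v^{s,c}]$ satisfies
$$\mathbb E_{P_z}Y\ \ge\ \mathcal C_{g_k\circ u_{\iota/n(z)},\widehat Q_z}(Y)\ \ge\ \mathcal C_{g_k\circ u_{4\iota/n(z)},Q_z}(Y).\tag{4}$$
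By Lemma 3(1), each inequality in (4) also holds for $Y=Y_k[\widehat v]$, up to an additive $1/m$.

*Step 2: pessimism.* For the move that $\widehat\pi$ selects at $s$, the first inequality gives $\widehat v(s)\le\mathbb E\,Y_k[\widehat v]+1/m$. This also holds at states without data, where $\widehat v(s)=0$. For the same move, $v^{\widehat\pi}(s)=\mathbb E\,Y_k[v^{\widehat\pi}]$. Subtracting and iterating gives
$$\widehat v\le v^{\widehat\pi}+H/m\le v^{\widehat\pi}+1/N.\tag{5}$$

*Step 3: comparison with $\pi$.* Fix $\pi$, an admissible partition and $\alpha\in(0,1/2]$. On $[0,1]$, the function $\varphi$ is increasing, concave and 1-Lipschitz, and $y-\alpha\le\varphi(y)\le y$. Put $e=(v^\pi-\alpha-\varphi(\widehat v))_+$. The weights in $Y_k$ sum to one, so concavity gives, on every path,
$$\varphi(Y_k[\widehat v])\ge Y_k[v^\pi]-\alpha-\gamma^ke(s_k).\tag{6}$$

Let $x\in\mathcal S_0$ and $Y=Y_1[\widehat v]$. By (1), (4) and Lemma 3(3),
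$$\widehat v(x)\ge\mathbb EY-\alpha\operatorname{Var}Y-\frac{4\iota^2}{\alpha n(x)}-\frac1m.$$
Apply $\varphi$, and use the identity $\varphi(\mathbb EY)=\mathbb E\varphi(Y)+\alpha\operatorname{Var}Y$ to cancel the variance. Together with (6) and $\mathbb EY_1[v^\pi]=v^\pi(x)$, this gives
$$e(x)\le\frac{4\iota^2}{\alpha n(x)}+\frac1m+\gamma\,\mathbb E_{x'\sim p(\cdot|x,\pi(x))}e(x').$$

Let $x\in\mathcal U_k$, and let $\mathcal C^+$ denote the last distorted mean in (4). By (1), (4), Lemma 3(2), and then (6) with Lemma 3(1),
$$\varphi(\widehat v(x))+\frac1m\ge\mathcal C^+\big(\varphi(Y_k[\widehat v])\big)\ge\mathcal C^+(Y_k[v^\pi])-\alpha-\gamma^k\max_{\mathcal L^k(x)}e.$$
Hence $e(x)\le\Gamma_k(x)+1/m+\gamma^k\max_{\mathcal L^k(x)}e$. On $\mathcal U_\bot$, we use $e\le1$.

The recursion in Definition 5 is a monotone contraction, so every subsolution lies below its solution. It follows that $\mathsf{Occ}$ is subadditive and positively homogeneous, and that $\mathsf{Occ}[1]\le H$. Write $J=\mathsf{Occ}[\mathbf 1_{\mathcal S_0}/n](s)$. The three cases give
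$$e(s)\le4\iota^2J/\alpha+\text{(b)}+\text{(c)}+1/N.$$
Since $v^\pi-\widehat v\le\alpha+e$, inequality (5) yields
$$v^\pi(s)-v^{\widehat\pi}(s)\le\alpha+4\iota^2J/\alpha+2/N+\text{(b)}+\text{(c)}.$$
Take $\alpha=2\iota\sqrt J$, or let $\alpha\to0$ if $J=0$. If $2\iota\sqrt J>1/2$, then (a) exceeds $1$ and the claim is trivial. ∎

**Proof of Corollary 1.** Let $y_-$ and $y_+$ be the extreme values of $Y_k[v^\pi]$ over feasible paths from $(x,\pi(x))$. Then $v^\pi(x)\le y_+$. For $t<y_-$, we have $Q_x(Y_k[v^\pi]\le t)=0$. Since $u_\beta(0)\le\beta$, the distorted mean is at least $y_--g_k(4\iota/n(x))$. All these paths have the same first reward, so
$$2RH(y_+-y_-)\le\sum_{i=1}^{k-1}2\gamma^iR+\gamma^k\Delta_k(x).\qquad\blacksquare$$

**Proof of Corollary 2.** Include $0$ in the maximum, with the default move of Definition 4. The added backups are monotone $\gamma$-contractions that do not depend on the segments, so Step 1 is unchanged. By (H1) and (H2), each is at most the true expected payoff of its move, so Step 2 is unchanged. Step 3 uses only the original backups.

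Let $\widetilde v$ be the normalized LP-MDP value and $c=\gamma\xi H$, so that $\gamma c+\gamma\xi=c$. Each added backup of $(\widetilde v-c)_+$ is at least the corresponding LP-MDP action value minus $c$. Thus $T(\widetilde v-c)_+\ge(\widetilde v-c)_+$, and so $\widehat v\ge\widetilde v-c$. Apply (5) and rescale. ∎

**A common construction for Theorems 2 and 3.** Let $j=K-1$ and $\eta=\varepsilon/(nA)$, and take $w$ from Lemma 4. Fix a hidden action $\theta$ and an integer $M$.

The start state $s_0$ is followed by $j$ layers. The latent states of layer $i$ are the strings $(a_0,b_1,a_1,\dots,a_{i-1},b_i)$, with each $b_l$ in the support of $w$. Each latent state has $M$ copies. The copies in each layer receive their visible names through an independent, uniformly random bijection.

Taking action $a_i$, for $i<j$, appends $a_i$ and a fresh $b_{i+1}\sim w$ to the string, and moves to a uniformly chosen copy. In layer $i$, the logger plays $b_i$.

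After the action $a_j$, put
$$\Lambda=\sum_{i=1}^j\ln\frac{\sigma(a_i)}{b_i(a_i)},\qquad Z=\Pr(\Lambda'>\Lambda\mid\Lambda)+\zeta\Pr(\Lambda'=\Lambda\mid\Lambda).$$
Here $\Lambda'$ is an independent variable with the logger's law of $\Lambda$, and $\zeta$ is an independent uniform variable. Under the logger, $Z$ is uniform on $[0,1]$. Also $\mathbb Ee^{\Lambda'}=1$, so $Z\le e^{-\Lambda}$ by Markov's inequality.

The process then enters an absorbing state $y$, whose normalized reward is $y$. All other normalized rewards are $0$. The state $y$ is chosen as follows:

- If $a_0=\theta$, then $y$ is an independent draw from $F$.
- If $a_0\ne\theta$, then $y=F^{-1}(Z)\,\mathbf 1\{Z>\eta\}$.

The data consist of $n$ segments for each pair at $s_0$ and at the absorbing states. At the absorbing states the logger plays a fixed element of $\mathcal B$, so those segments carry no information.

Let $\pi(s_0)=\theta$. Put $s_0$ in $\mathcal U_K$, the absorbing states in $\mathcal S_0$, and all other states in $\mathcal U_\bot$. Then $Y_K[v^\pi]=\gamma^Ky$ and $v^\pi(s_0)=\gamma^K\int_0^1(1-F)$. This gives the terms (a), (b) and (c) stated in Theorem 2.

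Consider the $nA$ logged runs from $s_0$ together with one deployed run. They visit some copy twice with probability at most $j(nA+1)^2/M$. Reveal the bijections only as copies are visited. Unless a repeat occurs, the experiment coincides with an *ideal* one, in which names are drawn without replacement, independently of everything else. Our family includes all $\theta$, all bijections and all $M$. It therefore suffices to bound the loss in the ideal experiment, averaged over $\theta$.

In that experiment, the learner observes nothing about the deployed $b_1,\dots,b_j$ before choosing $a_j$. Conditionally on the data and on all its actions $a_0,\dots,a_j$, these variables are independent with law $w$.

Replacing $\eta$ by $0$ changes the data with probability at most $nA\eta=\varepsilon$. In both proofs below, the law of the data at $\eta=0$ does not depend on $\theta$. Consequently, for uniformly random $\theta$,
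$$\Pr(a_0\ne\theta)\ge1-1/A-\varepsilon.\tag{7}$$
When $a_0=\theta$, the expected loss against $\pi$ is zero.

**Proof of Theorem 2.** By symmetry, the logger's actions are independent and uniform, and the conditional law of $b_i(a_i)$ does not depend on $a_i$. Hence the logged $Z$ is independent of the visible actions. At $\eta=0$, every entry action therefore produces uniform actions and an independent $y\sim F$. This proves (7).

For any fixed deployed actions, $\Lambda$ has the law described in Lemma 4. So $(\Lambda,Z)$ has the same law as under uniform actions. The likelihood ratio of uniform actions with respect to the logger is $e^\Lambda$.

For $u\in(0,1)$, there is a $t$ with $\{\Lambda>t\}\subseteq\{Z\le u\}\subseteq\{\Lambda\ge t\}$ almost surely. The event $\{Z\le u\}$ has probability $u$ under the logger. Thus, in deployment,
$$\Pr(Z\le u)-e^tu=\mathbb E\big[\mathbf 1\{Z\le u\}(1-e^{t-\Lambda})\big]=\mathbb E(1-e^{t-\Lambda})_+=\psi_j(e^t).$$
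It follows that $\Pr(Z\le u)\ge g_K(u)$, which also holds at $u=1$.

When $a_0\ne\theta$, we have $y\le t$ exactly when $Z\le\max\{F(t),\eta\}$. The conditional expected loss is therefore at least
$$\gamma^K\int_0^1\big[g_K(\max\{F(t),\eta\})-F(t)\big]dt\ \ge0.$$
Multiply by (7). ∎

**Proof of Theorem 3.** For part 1, unroll Definition 2 with maximizing choices of $b$. This writes $\psi_j(e^t)$ as $\mathbb E(1-e^{t-\Lambda})_+$, which is at most $\Pr(\Lambda>t)$. Here $\Lambda$ has $j$ adapted increments. Each lies in an interval of length $\omega$ and has conditional mean $\mathrm{KL}(\sigma\|b)\le D$.

Take $t=jD+x/2$. The Azuma–Hoeffding inequality gives $\psi_j(e^t)\le e^{-x^2/(2j\omega^2)}$, while $e^tu=e^{-x/2}$. The choice $\tau=e^t$ in Definition 2 proves part 1.

For part 2, use the construction with the point mass at $y=1$. Then $\pi$ can be taken optimal, and $\Delta_K(s_0)=0$. At $\eta=0$, every run ends at $y=1$, so the data do not depend on $\theta$ and (7) holds.

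Condition on the data and on the deployed actions, with $a_0\ne\theta$. By (3), the increments of $\Lambda$ are independent with mean exactly $D$, whichever actions were played. Since $Z\le e^{-\Lambda}$ and $\ln(1/\eta)=jD-x$, Hoeffding's inequality gives
$$\Pr(y=0)\ge\Pr(\Lambda\ge jD-x)\ge1-e^{-2x^2/(j\omega^2)}.$$
The loss is $\gamma^K$ when $y=0$, and zero otherwise. Multiply by (7). ∎
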